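\documentclass[a4paper]{amsart}
\usepackage[textwidth=31pc,textheight=51.5pc]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\la}{{\bm{\lambda}}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Level Set Extrapolation Via a Sign Argument]
{Level Set Extrapolation of Gaussian Random Fields Via a Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Makogin and Spodarev found the linear predictor of a stationary Gaussian
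random field whose excursion sets are closest in expected measure to those of
the field, among linear predictors with the correct marginal law. We give a
short proof of their theorem, uniqueness included. All competitors have the
same joint law with one auxiliary random variable, and this variable dictates
the sign of the errors of the optimal predictor. No formula or inequality for
bivariate normal probabilities is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:Intro}

Kriging predicts a random field by the linear combination of observations with
the least mean square error. The predicted surface is usually less variable
than the field, so it misjudges how much of the field lies above a given level.
One remedy is Cressie's \emph{constrained kriging} \cite{Cressie93,AldCre03},
which minimizes the same error among linear predictors having the mean and the
variance of the target. Predictors of this form also occur in regression, cf.\
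\cite{Kimetal23} and the references given there.

Das, Makogin and Spodarev \cite{DMS21} proposed to measure the error directly
by the expected volume of the symmetric difference of excursion sets, and to
require that the predictor keep the marginal law of the field. Their approach
has since been developed for heavy-tailed \cite{MakSpo22} and max-stable
\cite{MSS26} fields. The main result of \cite{DMS21} is the solution of this
problem for Gaussian fields with unknown mean: the optimal weights are unique,
explicit, and the same for all levels (Theorem~3.2 there, together with
Theorem~2.1 and Lemma~3.1). They are the weights of constrained kriging.

The known proof has two stages. First, the probability that the field and the
predictor both exceed a level is shown to increase strictly with their
correlation. This fact goes back to Plackett \cite{Plackett54} and Slepian
\cite{Slepian62}; in \cite{DMS21} it is read off an integral formula for the
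bivariate normal law \cite[p.~9]{GenzBretz09}. Second, the correlation is
maximized under a linear and a quadratic constraint. This is done in
\cite{DMS21} with two Lagrange multipliers. The standard shortcut, an
orthogonal decomposition followed by the Cauchy--Schwarz inequality, shortens
the second stage but leaves the first in place. If the mean is known, one can
instead apply the Neyman--Pearson characterization of optimal event predictors
due to Verma, Stoev and Chen \cite{VSC24}, see also
\cite[Section~2.1]{BobSto26}. It yields rescaled simple kriging, whose weights
in general do not sum to one, as an unknown mean requires.

We replace both stages by one observation. Let $\eta^*$ be the claimed optimal
predictor of $X(t)$. For a suitable $s>0$, the variable $Z=\eta^*-sX(t)$ has the
same covariance with every observation, hence the same joint law with every
competitor. Once $Z$ is known, $\eta^*$ is an increasing function of $X(t)$, so
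it can produce false alarms or misses, but not both. A competitor has the same
balance of false alarms and misses, and therefore cannot make fewer errors. We
use only Fubini's theorem, the Cauchy--Schwarz inequality, and the fact that a
Gaussian law is determined by its means and covariances (so that uncorrelated
jointly Gaussian vectors are independent). The weights, and the linear relation
\eqref{eq:Relation} they satisfy, are known. Our contribution is the use of $Z$
to prove their optimality for level sets.

Section~\ref{sect:General} states the extrapolation problem and compares two
predictors of an arbitrary stationary field. Section~\ref{sect:Gauss} deduces
the Gaussian solution for unknown mean and for zero mean, and extends its
optimality to a class of nonlinear predictors.

The notation follows \cite{DMS21}. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the scalar product and norm of $\R^n$, $\e_1,\ldots,\e_n$ for
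its standard basis, and $\e=\e_1+\dots+\e_n$. Lebesgue measure on $\R^d$ is
$v_d$, indicators are denoted by $\I\{\cdot\}$, and $\eqd$ means equality in law.

\section{Comparison of Predictors via Level Sets}\label{sect:General}

Let $X=\{X(t),\,t\in\R^d\}$ be a real-valued, strictly stationary, measurable
random field, observed at points $t_1,\ldots,t_n$ of a compact set $W$. Call a
vector $\la\in\R^n$ \emph{admissible} if
\[
  \Xh_\la:=\sum_{j=1}^n\lambda_jX(t_j)\eqd X(0).
\]
An \emph{extrapolator} is a field $\Xh(t)=\Xh_{\la(t)}$, $t\in W$, where
$\la(\cdot)$ is measurable and takes admissible values. Put
$A_X(u)=\{t\in W:X(t)>u\}$, and define $A_{\Xh}(u)$ in the same way. For given
levels $u_1,\ldots,u_k$, the problem of \cite{DMS21} is
\begin{equation}\label{eq:Problem}
  \sum_{j=1}^k\E\,v_d\bigl(A_X(u_j)\,\Delta\,A_{\Xh}(u_j)\bigr)
  \longrightarrow\min_{\la(\cdot)}.
\end{equation}

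For a location $t$, a level $u$ and a random variable $\eta$, set
\[
  J(\eta)=\I\{\eta>u\}-\I\{X(t)>u\},\qquad p_{t,u}(\eta)=\E|J(\eta)|.
\]
Thus $J=1$ marks a false alarm, $J=-1$ marks a miss, and $p_{t,u}$ is the
probability of an error. By Fubini's theorem,
\begin{equation}\label{eq:Fubini}
  \E\,v_d\bigl(A_X(u)\,\Delta\,A_{\Xh}(u)\bigr)
  =\int_W p_{t,u}\bigl(\Xh(t)\bigr)\,dt .
\end{equation}
Hence an extrapolator that minimizes $\sum_jp_{t,u_j}$ at every $t$ solves
\eqref{eq:Problem}. This reduction is \cite[Theorem~2.1]{DMS21}, because
$p_{t,u}(\eta)=2\Prob(X(0)>u)-2\Prob(X(t)>u,\,\eta>u)$ whenever $\eta\eqd X(0)$.

\begin{theorem}\label{thm:Sign}
Fix $t$, $u$ and $s>0$. Let $\eta,\eta^*$ be random variables, put
$Z=\eta^*-sX(t)$, and suppose that $(\eta,Z)\eqd(\eta^*,Z)$. Let
$\varepsilon=1$ if $Z\ge(1-s)u$, and $\varepsilon=-1$ otherwise. Then
\[
  p_{t,u}(\eta)-p_{t,u}(\eta^*)=2\,\Prob\bigl(\varepsilon J(\eta)=-1\bigr)\ge0 .
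\]
\end{theorem}

\begin{proof}
We have $\eta^*-u=s(X(t)-u)+Z-(1-s)u$. So $X(t)>u$ implies $\eta^*>u$ when
$\varepsilon=1$, and $X(t)\le u$ implies $\eta^*\le u$ when $\varepsilon=-1$.
In other words, $|J(\eta^*)|=\varepsilon J(\eta^*)$. Since $\varepsilon$ is a
function of $Z$, the hypothesis gives
$\E[\varepsilon\I\{\eta^*>u\}]=\E[\varepsilon\I\{\eta>u\}]$. Therefore
\[
  p_{t,u}(\eta^*)=\E[\varepsilon J(\eta^*)]=\E[\varepsilon J(\eta)]
  =p_{t,u}(\eta)-2\,\Prob\bigl(\varepsilon J(\eta)=-1\bigr).\qedhere
\]
\end{proof}

\begin{remark}
The principle behind Theorem~\ref{thm:Sign} is classical: two events of given
probabilities are closest when they are nested. This is the Fr\'echet--Hoeffding
bound, applied here conditionally on $Z$. Conditioning such bounds on a common
factor is a known device in risk theory, see \cite{BRVW17}.
\end{remark}

\section{Optimal Extrapolation of Gaussian Random Fields}\label{sect:Gauss}

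From now on $X$ is Gaussian, with mean $\mu$, covariance function $C$ and
variance $\sigma^2=C(0)>0$. Put $\Sigma=(C(t_l-t_j))_{l,j=1}^n$ and
$c_t=(C(t-t_1),\ldots,C(t-t_n))^\top$. Then
$\Xh_\la\sim N(\mu\langle\la,\e\rangle,\la^\top\Sigma\la)$ and
$\Cov(\Xh_\la,X(t))=\langle\la,c_t\rangle$. For unknown $\mu\ne0$, the admissible
weights thus form the set
\[
  K=\{\la\in\R^n:\ \la^\top\Sigma\la=\sigma^2,\ \langle\la,\e\rangle=1\},
\]
which contains $\e_1,\ldots,\e_n$. For positive definite $\Sigma$, let
$b_0=c_t^\top\Sigma^{-1}c_t$, $b_1=\e^\top\Sigma^{-1}c_t$,
$b_2=\e^\top\Sigma^{-1}\e$, and define $\la^*$ by
\begin{equation}\label{eq:Relation}
  \Sigma\la^*=s\,c_t+\beta\e,\qquad
  s=\sqrt{\frac{\sigma^2b_2-1}{b_0b_2-b_1^2}},\qquad
  \beta=\frac{1-sb_1}{b_2}.
\end{equation}

\begin{lemma}\label{lem:Admissible}
If $\Sigma$ is positive definite and $c_t$ is not a multiple of $\e$, then $s$
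is well defined and positive, and $\la^*\in K$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$b_2\,x^\top\Sigma^{-1}x>(\e^\top\Sigma^{-1}x)^2$ for every $x$ that is not a
multiple of $\e$. Taking $x=c_t$ gives $b_0b_2>b_1^2$. The hypothesis forces
$n\ge2$, so some column $x=\Sigma\e_j$ of the invertible matrix $\Sigma$ is not
a multiple of $\e$, and this gives $\sigma^2b_2>1$. Thus $s>0$. Finally,
$\langle\la^*,\e\rangle=sb_1+\beta b_2=1$ and
\[
  b_2\,(\la^*)^\top\Sigma\la^*
  =b_2(s^2b_0+2s\beta b_1+\beta^2b_2)
  =s^2(b_0b_2-b_1^2)+(sb_1+\beta b_2)^2=\sigma^2b_2.\qedhere
\]
\end{proof}

Part (i) of the next theorem is \cite[Theorem~3.2]{DMS21}. Part (ii) is its
level set form, obtained there with the help of \cite[Lemma~3.1]{DMS21}.

\begin{theorem}\label{thm:Main}
Let $\Sigma$ be positive definite, and let $c_t$ not be a multiple of $\e$.
Then, whatever the value of $\mu$, the vector
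\begin{equation}\label{eq:Weights}
  \la^*=\sqrt{\frac{\sigma^2b_2-1}{b_0b_2-b_1^2}}\;
  \Sigma^{-1}\Bigl(c_t-\frac{b_1}{b_2}\e\Bigr)+\frac1{b_2}\Sigma^{-1}\e
\end{equation}
is
\begin{itemize}
\item[(i)] the unique maximizer of $\langle\la,c_t\rangle$ on $K$;
\item[(ii)] for each $u\in\R$, the unique minimizer of $p_{t,u}(\Xh_\la)$ on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
The vector \eqref{eq:Weights} is the one defined by \eqref{eq:Relation}, so it
lies in $K$. Take any other $\la\in K$ and put
\[
  \eta=\Xh_\la,\quad\eta^*=\Xh_{\la^*},\quad
  Z=\eta^*-sX(t),\quad D=\eta-\eta^*,\quad S=\eta+\eta^* .
\]
Then $\Var D>0$, since $\Sigma$ is positive definite. The two constraints
defining $K$ give
\begin{equation}\label{eq:Orth}
\begin{split}
  \Cov(D,Z)&=\langle\la-\la^*,\Sigma\la^*-sc_t\rangle
            =\beta\langle\la-\la^*,\e\rangle=0,\\
  \Cov(D,S)&=\Var\eta-\Var\eta^*=0,
\end{split}
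\end{equation}
and by definition
\begin{equation}\label{eq:Split}
  2\eta=S+D,\qquad 2sX(t)=S-D-2Z.
\end{equation}

(i): Taking the covariance of the last identity with $D$, we get
$2s\langle\la-\la^*,c_t\rangle=-\Var D<0$.

(ii): The Gaussian pairs $(\eta,Z)$ and $(\eta^*,Z)$ have the same means and
variances, and by \eqref{eq:Orth} the same covariance. So they have the same
law, and Theorem~\ref{thm:Sign} gives $p_{t,u}(\eta)\ge p_{t,u}(\eta^*)$.

For strictness, condition on $(S,Z)$, which fixes $\varepsilon$. By
\eqref{eq:Split}, $J(\eta)=1$ if $D$ is large enough, and $J(\eta)=-1$ if $-D$
is large enough. By \eqref{eq:Orth}, the nondegenerate normal variable $D$ is
independent of $(S,Z)$, so both cases have positive conditional probability.
Hence $\Prob(\varepsilon J(\eta)=-1)>0$.
\end{proof}

This solves \eqref{eq:Problem} for every choice of levels. Indeed, let $W_0$ be
the set of $t\in W$ for which $c_t$ is not a multiple of $\e$. For
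$t\in W\setminus W_0$ the law of $(\Xh_\la,X(t))$ is the same for all
$\la\in K$, so all these weights are equally good. Take $\la(t)=\la^*$ on $W_0$
and $\la(t)=\e_1$ elsewhere. This function is measurable, because $C$ is
measurable by Fubini's theorem. By \eqref{eq:Fubini} it solves
\eqref{eq:Problem}, and every solution agrees with it almost everywhere on $W_0$.

\begin{remark}\hfill
\begin{enumerate}
\item The monotonicity used in \cite[Lemma~3.1]{DMS21} is a by-product of the
proof, even for singular $\Sigma$. Let $\la,\la^*$ be any admissible vectors
with $\langle\la^*-\la,c_t\rangle>0$. Then $\Var D>0$, and the choice
$s=\Var D/(2\langle\la^*-\la,c_t\rangle)$ makes $\Cov(D,Z)=0$. The proof of (ii)
now gives $p_{t,u}(\Xh_{\la^*})<p_{t,u}(\Xh_\la)$.
\item Since $\e_j\in K$, part (i) yields
\[
  \E\bigl[\Xh_{\la^*}-X(t)\bigr]^2=2\bigl(\sigma^2-\langle\la^*,c_t\rangle\bigr)
  \le2\min_j\bigl(\sigma^2-C(t-t_j)\bigr).
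\]
In particular, the predictor is exact at the observation points. This bound is
due to \cite{DMS21}, where consistency is derived from it.
\end{enumerate}
\end{remark}

\begin{example}
Let $\Sigma$ be the identity matrix, and suppose that
$v=c_t-n^{-1}\langle c_t,\e\rangle\e$ is nonzero. Then \eqref{eq:Weights} becomes
\[
  \la^*=\frac{\e}{n}+\sqrt{1-\frac1n}\;\frac{v}{\|v\|}.
\]
For $n=2$, all the weight goes to the observation that has the larger covariance
with $X(t)$, in agreement with \cite[Example~3.4]{DMS21}.
\end{example}

If $\mu=0$ is known, the admissible set grows to
$K_0=\{\la\in\R^n:\la^\top\Sigma\la=\sigma^2\}$. The same argument gives
\cite[Theorem~3.5]{DMS21} and its level set form.

\begin{theorem}\label{thm:Centered}
Let $\mu=0$, let $\Sigma$ be positive definite, and let $c_t\ne\mathbf 0$. Then
$\la^*=\sigma\Sigma^{-1}c_t/\sqrt{b_0}$ is the unique maximizer of
$\langle\la,c_t\rangle$ on $K_0$ and, for each $u\in\R$, the unique minimizer of
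$p_{t,u}(\Xh_\la)$ on $K_0$.
\end{theorem}

\begin{proof}
Clearly $\la^*\in K_0$, and $\Sigma\la^*=sc_t+\beta\e$ with
$s=\sigma/\sqrt{b_0}>0$ and $\beta=0$. In the proof of Theorem~\ref{thm:Main},
the linear constraint served only to equate the means of $\eta$ and $\eta^*$
and to give $\beta\langle\la-\la^*,\e\rangle=0$. Both facts are automatic when
$\mu=\beta=0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:Sign} does not require $\eta$ to be linear. Write
$\mathbf X=(X(t_1),\ldots,X(t_n))^\top$, and let $\eta=g(\mathbf X)\eqd X(0)$
for a Borel function $g$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:Centered}, $Z$ is independent of
$\mathbf X$, so $p_{t,u}(\eta)\ge p_{t,u}(\Xh_{\la^*})$ for every such $g$. This
is already known from \cite{VSC24}, cf.\ \cite[Example~2.2]{BobSto26}.
\item In the setting of Theorem~\ref{thm:Main}, the same inequality holds if
$g(x+a\e)=g(x)+a$ for all $x\in\R^n$ and $a\in\R$. To see this, put
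$M=\e^\top\Sigma^{-1}\mathbf X/b_2$ and $\mathbf R=\mathbf X-M\e$. Each $X(t_j)$,
and therefore also $M$, has covariance $1/b_2$ with $M$ and covariance $\beta$
with $Z$. Hence $\mathbf R$ is independent of $(M,Z)$. Now
$\eta=M+g(\mathbf R)$, and the characteristic function of $M$ has no zeros, so
the condition $\eta\eqd X(0)$ determines the law of $g(\mathbf R)$. The law of
$(\eta,Z)$ is thus the same for all these $g$, among them
$g=\langle\la^*,\cdot\rangle$, and Theorem~\ref{thm:Sign} applies.
\end{enumerate}
\end{remark}

In conclusion, the Gaussian level set problem is settled by the two vanishing
covariances \eqref{eq:Orth} and a comparison of signs. That comparison uses no
moments. It applies to any stationary field, heavy-tailed or not, for which one
can find an admissible $\la^*$ and an $s>0$ such that all admissible predictors
have the same joint law with $\Xh_{\la^*}-sX(t)$.

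\begin{thebibliography}{99}

\bibitem{AldCre03}
J.~Aldworth and N.~Cressie, \emph{Prediction of nonlinear spatial functionals},
J. Statist. Plann. Inference \textbf{112} (2003), 3--41.

\bibitem{BRVW17}
C.~Bernard, L.~R\"uschendorf, S.~Vanduffel, and R.~Wang, \emph{Risk bounds for
factor models}, Finance Stoch. \textbf{21} (2017), 631--659.

\bibitem{BobSto26}
B.~Bobbia and S.~Stoev, \emph{On the optimal prediction of extreme events},
arXiv:2606.26270, 2026.

\bibitem{Cressie93}
N.~Cressie, \emph{Aggregation in geostatistical problems}, Geostatistics
Tr\'oia '92 (A.~Soares, ed.), Kluwer, Dordrecht, 1993, pp.~25--36.

\bibitem{DMS21}
A.~Das, V.~Makogin, and E.~Spodarev, \emph{Extrapolation of stationary random
fields via level sets}, arXiv:2108.12481, 2021.

\bibitem{GenzBretz09}
A.~Genz and F.~Bretz, \emph{Computation of multivariate normal and $t$
probabilities}, Lecture Notes in Statistics, vol.~195, Springer, Berlin, 2009.

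\bibitem{Kimetal23}
T.~Kim, G.~Luta, M.~Bottai, P.~Chauss\'e, G.~Doros, and E.~A. Pe\~na,
\emph{Maximum agreement linear prediction via the concordance correlation
coefficient}, arXiv:2304.04221, 2023.

\bibitem{MakSpo22}
V.~Makogin and E.~Spodarev, \emph{Prediction of random variables by excursion
metric projections}, arXiv:2207.00447, 2022.

\bibitem{MSS26}
V.~Makogin, E.~Spodarev, and I.~Sukhanov, \emph{Extrapolation of max-stable
random fields with Fr\'echet marginals}, arXiv:2604.16206, 2026.

\bibitem{Plackett54}
R.~L. Plackett, \emph{A reduction formula for normal multivariate integrals},
Biometrika \textbf{41} (1954), 351--360.

\bibitem{Slepian62}
D.~Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System
Tech. J. \textbf{41} (1962), 463--501.

\bibitem{VSC24}
V.~Verma, S.~Stoev, and Y.~Chen, \emph{On the optimal prediction of extreme
events in heavy-tailed time series with applications to solar flare
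forecasting}, arXiv:2407.11887, 2024.

\end{thebibliography}

\end{document}
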